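\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lip}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the guarantee behind the collision-risk estimates of Lavaei, Di~Lillo, Censi and Frazzoli for autonomous vehicles (AVs) with black-box dynamics: a solution of their scenario optimization program (SOP) with a sufficient margin is a sub-barrier certificate, with a prescribed confidence. We use their Lipschitz and variance bounds, together with four conventions that make the statement precise. Each constraint is imposed on its own region, the sampling law gives enough mass to small balls in these regions, each sampled point has its own independent batch of noise, and ties are broken by least norm. The proof has two steps. A fresh scenario rejects any false certificate with probability bounded below, and an exchangeability argument shows that the solution of the SOP is unlikely to be rejected so often. The number of sampled points is the original one. For $\beta_1\le 4/\pi^2$ the original batch size also suffices, and the confidence improves from $1-\beta_1-\beta_2$ to $1-\beta_2$. For larger $\beta_1$, where the original confidence is below $60\%$, our lower bound on the batch size exceeds the original one by a factor of less than $2.5$. The deterministic and small-gain versions follow under the same conventions.
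\end{abstract}

\title[Sub-Barrier Certificates from Independent Batches]{Data-Driven Sub-Barrier Certificates from Independent Batches: A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A safety proof for an autonomous vehicle (AV) has to cover a continuum of states, whereas a black-box vehicle can be observed at only finitely many. Barrier certificates~\cite{PJP} reduce safety to a few inequalities on one function, so the task is to infer these inequalities everywhere from samples. Lavaei, Di~Lillo, Censi and Frazzoli~\cite{LDCF} do this agent by agent. Their central result~\cite[Theorem~5.1]{LDCF} says that a solution of a scenario optimization program (SOP) with a sufficient margin is a sub-barrier certificate with confidence $1-\beta_1-\beta_2$. Here $\beta_2$ pays for sampling the states, and $\beta_1$ for replacing an expectation by an empirical mean. A small-gain theorem~\cite[Theorem~6.1]{LDCF} then adds up the certificates of the agents.

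The proof in~\cite{LDCF}, like the related one in~\cite{SLSZ}, passes through an intermediate program with exact expectations. It is compared with the empirical program by Chebyshev's inequality, and with the robust program by the performance bounds of Mohajerin Esfahani, Sutter and Lygeros~\cite{MSL}. Those bounds rest on the theorem of Campi and Garatti~\cite{CG}, which holds most of the difficulty. Its proof uses a Helly-type bound on support constraints and then treats fully supported, nondegenerate and degenerate programs in turn. Calafiore~\cite{Cal1} has recently given a concise treatment that requires nondegeneracy. He has also shown that, without nondegeneracy, a bound on the number of determining constraints gives the binomial tail with one extra term, which cannot in general be dropped~\cite{Cal2}. The latter paper also reports an extension of~\cite{CG}, by Zhang and Yang, to feasible sets with empty interior. The Chebyshev step has a gap, which Wu et al.~\cite{Wu} noted for this line of work: an inequality for a fixed function is applied to a function chosen from the same data.

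Our contribution is a complete proof from two short lemmas. Beyond elementary convexity and probability, it uses only the inequalities of Cantelli and Jensen, Fatou's lemma, and the fact that a law on $[0,1]$ is determined by its moments. It is simpler than the route above in three respects. First, only the program that is actually solved is analyzed. There is no intermediate program, Slater constant or comparison of optimal values. Second, the noise is estimated only on a fresh scenario, for which the candidate certificate is fixed. This closes the gap and removes $\beta_1$ from the confidence. Third, one perturbation handles ties and degeneracy together, after which it suffices to rank the constraint values. Support constraints, Helly's theorem and the three classes of programs are not needed.

Several ingredients are borrowed. The bound in Lemma~\ref{Lem:tail} is that of~\cite{CG}, and so are the ideas of computing moments by exchangeability and of removing degeneracy by a vanishing random perturbation. Ranking the costs of a min-max program comes from Car\`e, Garatti and Campi~\cite{CGC}, and the quadratic term we add is Tikhonov regularization. Treating a state together with its batch as one scenario appears in~\cite{Wu}, where it yields guarantees for a fraction of the states. Passing from a small violation probability to robust feasibility through the mass of balls is due to~\cite{KT,MSL}. What we add is the shortened proof of Lemma~\ref{Lem:tail} and the averaging argument of Lemma~\ref{Lem:reject}, which shows that the noise does not reduce the bound given by this mass.

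The statement in~\cite{LDCF} needs some conventions in order to be meaningful and true. They are fixed in Sections~\ref{Sec:SOP} and~\ref{Sec:Main} and explained in Remark~\ref{Rem:conv}. Under them, we prove it with a stronger conclusion for every $\beta_1\le4/\pi^2\approx0.405$. For larger $\beta_1$ we do not prove it with the original batch size (see Remark~\ref{Rem:range}).

Sections~\ref{Sec:Problem} and~\ref{Sec:SBC} recall the model and the certificates. Section~\ref{Sec:SOP} introduces the programs, Section~\ref{Sec:Main} states the main theorem, and Section~\ref{Sec:Com} treats networks. All proofs are in the Appendix.

\section{Problem Description}\label{Sec:Problem}

\subsection{Preliminaries and Notation}
We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. All given sets and maps are measurable. Cantelli's inequality states that a random variable $\xi$ with mean zero and variance at most $\sigma^2$ satisfies
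\begin{equation}\label{Eq:Cantelli}
\PP\{\xi\ge -t\}\ge\frac{t^2}{t^2+\sigma^2},\qquad t>0.
\end{equation}

\subsection{Stochastic (Multi-)Agent AVs}
As in~\cite{LDCF}, agent $i\in\{1,\dots,M\}$ evolves by
\[
x_i^+=f_i(x_i,w_i,\varsigma_i),\qquad x_i,x_i^+\in X_i\subseteq\R^{n_i},\quad w_i\in W_i\subseteq\R^{p_i}.
\]
The noise $\varsigma_i$ is i.i.d.\ in time. Neither its law nor the map $f_i$ is known. The agent has an initial set $X_{0_i}\subseteq X_i$ and a collision set $X_{c_i}\subseteq X_i$. The multi-agent AV $x^+=f(x,\varsigma)$ is obtained by setting $w_i=(x_j)_{j\ne i}\in W_i$. Its state, initial and collision sets are the products of those of the agents.

\section{(Sub-)Barrier Certificates}\label{Sec:SBC}

Until Section~\ref{Sec:Com} we consider one agent and drop the index $i$.

\begin{definition}\label{Def:SBC}
A function $\B:X\to[0,\infty)$ is a \emph{sub-barrier certificate} (SBC) with constants $\gamma,\lambda,\alpha,\rho,\psi\ge0$ and $\kappa\in(0,1)$ if $\B(x)\ge\alpha\|x\|^2$ on $X$, $\B\le\gamma$ on $X_0$, $\B\ge\lambda$ on $X_c$, and
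\[
\EE\,\B(f(x,w,\varsigma))\le\kappa\B(x)+\rho\|w\|^2+\psi\qquad\text{on }X\times W.
\]
For the multi-agent AV, a nonnegative function $\B$ is a \emph{barrier certificate} (BC) if $\B\le\gamma$ on the initial set, $\B\ge\lambda>\gamma$ on the collision set, and $\EE\,\B(f(x,\varsigma))\le\kappa\B(x)+\psi$ everywhere.
\end{definition}

A BC bounds the collision risk over any finite horizon through Kushner's inequality (see~\cite[Theorem~3.2]{LDCF}).

\section{Data-Driven Construction of SBC}\label{Sec:SOP}

Fix basis functions $\bar p_1,\dots,\bar p_r$ and put $\B(q,x)=\sum_jq_j\bar p_j(x)$. The constant $\kappa$ is taken from a finite set $\{\kappa_1,\dots,\kappa_m\}\subset(0,1)$. Some of $\gamma,\lambda,\alpha,\rho,\psi,q_1,\dots,q_r$ may be fixed in advance. The others form a vector $\theta$ in a nonempty closed convex set $\C\subseteq\R^{c-1}$, which encodes the sign restrictions and any a-priori bounds. Thus $c$ counts the continuous decision variables, including the objective $\eta$ below.

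Write $z=(x,w)$ and $\Theta=(\theta,\kappa)$, and define
\begin{align*}
g_1&=-\B(q,x), & g_2&=\alpha\|x\|^2-\B(q,x),\\
g_3&=\B(q,x)-\gamma, & g_4&=\lambda-\B(q,x),
\end{align*}
\[
g_5=\EE\,\B(q,f(z,\varsigma))-\kappa\B(q,x)-\rho\|w\|^2-\psi.
\]
Their regions are $D_3=X_0\times W$, $D_4=X_c\times W$ and $D_1=D_2=D_5=X\times W$. The robust optimization program is
\[
\textbf{ROP}:\qquad \min_{\Theta,\eta}\ \eta\quad\text{s.t.}\quad g_j(z,\Theta)\le\eta\quad\forall j,\ \forall z\in D_j.
\]
We write $\Theta\models\mathrm{ROP}$ if $(\Theta,0)$ is feasible, that is, if $\B(q,\cdot)$ is an SBC with the constants in $\Theta$.

A \emph{scenario} $\omega=(z,\varsigma_1,\dots,\varsigma_{\hat N})$ consists of a point $z$ drawn from a law $P$ on $X\times W$ and a batch of $\hat N$ independent noise values, independent of $z$. Only $z$ and the successors $f(z,\varsigma_h)$ need to be observed. For a fixed $\mu>0$, let
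\[
\bar g_5(\omega,\Theta)=\frac1{\hat N}\sum_{h=1}^{\hat N}\B(q,f(z,\varsigma_h))-\kappa\B(q,x)-\rho\|w\|^2-\psi+\mu.
\]
Let $\phi_k(\omega,\theta)$ be the maximum of $\bar g_5$ and of those $g_j$, $j\le4$, for which $z\in D_j$, all evaluated at $\Theta=(\theta,\kappa_k)$. Given i.i.d.\ scenarios $\omega_1,\dots,\omega_N$, the program to be solved is
\[
\textbf{SOP}_\varsigma:\qquad \min_{k,\ \theta\in\C,\ \eta}\ \eta\quad\text{s.t.}\quad \phi_k(\omega_l,\theta)\le\eta,\quad l=1,\dots,N.
\]
A \emph{solution} $(\Theta^*,\eta^*)$ consists of any optimal $k$, the optimal $\theta$ of least norm for that $k$, and the optimal value.\footnote{The strict signs $\gamma,\lambda>0$ of~\cite{LDCF} are covered. A solution under the strict signs is a local solution under the weak ones, and hence a global one by convexity.}

For each $k$, the function $\phi_k(\omega,\cdot)$ is a maximum of at most five affine functions. The first lemma uses nothing else. Put
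\[
T(\eps)=\sum_{j=0}^{c-1}\binom Nj\eps^j(1-\eps)^{N-j}.
\]

\begin{lemma}\label{Lem:tail}
Let $\phi(\omega,\cdot)$ be a maximum of finitely many affine functions on $\R^{c-1}$, with coefficients measurable in $\omega$. Let $\theta^*$ be the least-norm minimizer of $\max_{l\le N}\phi(\omega_l,\cdot)$ over $\C$, and let $\eta^*$ be the minimum. For a fresh scenario $\omega$, set
\[
V=\PP\{\phi(\omega,\theta^*)>\eta^*\mid\omega_1,\dots,\omega_N\},
\]
with $V=0$ if there is no minimizer. Then $\PP\{V\ge\eps\}\le T(\eps)$ for all $\eps\in[0,1]$.
\end{lemma}

\section{Construction of SBC for Unknown Agents}\label{Sec:Main}

Fix a margin $\eps_1>0$. We make the following assumptions for every $k$ and every $\theta\in\C$.

\begin{assumption}\label{As:Lip}
Each $g_j(\cdot,(\theta,\kappa_k))$ is $\Lip_k$-Lipschitz on $D_j$, where $\Lip_k>0$.
\end{assumption}

\begin{assumption}\label{As:Var}
$\operatorname{Var}\B(q,f(z,\varsigma))\le\mathcal Q$ for all $z\in X\times W$.
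\end{assumption}

\begin{assumption}\label{As:Mass}
There is $a>0$ such that, for all $j$ and all $z_0\in D_j$,
\[
P\{z\in D_j:\|z-z_0\|\le s\}\ge a\,s^{n+p},\qquad 0\le s\le(\eps_1+\mu)/\Lip_k.
\]
\end{assumption}

Set $\eps_{2_k}=a(\eps_1/\Lip_k)^{n+p}$. The formulas of~\cite{LDCF} are the case $a=1$. The second lemma says that a false certificate is rejected by a fresh scenario with at least this probability, despite the noise.

\begin{lemma}\label{Lem:reject}
Let Assumptions~\ref{As:Lip}--\ref{As:Mass} hold and let $\hat N\ge\pi^2\mathcal Q/(4\mu^2)$. If a fixed $\Theta=(\theta,\kappa_k)$ with $\theta\in\C$ satisfies $\Theta\not\models\mathrm{ROP}$, then
\[
\PP\{\phi_k(\omega,\theta)>-\eps_1\}\ge\eps_{2_k}.
\]
\end{lemma}

The two lemmas together give the main result.

\begin{theorem}\label{Thm:main}
Consider $\mathrm{SOP}_\varsigma$ as in Section~\ref{Sec:SOP}, with independent batches and least-norm solutions. Let Assumptions~\ref{As:Lip}--\ref{As:Mass} hold, and suppose that
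\begin{equation}\label{Eq:sizes}
\hat N\ge\frac{\pi^2\mathcal Q}{4\mu^2},\qquad
\sum_{k=1}^m\sum_{j=0}^{c-1}\binom Nj\eps_{2_k}^j(1-\eps_{2_k})^{N-j}\le\beta_2.
\end{equation}
Then, with probability at least $1-\beta_2$, every solution $(\Theta^*,\eta^*)$ satisfies
\[
\eta^*+\eps_1\le0\quad\Longrightarrow\quad\Theta^*\models\mathrm{ROP}.
\]
For a deterministic agent, the same holds with $\mu=0$ and $\hat N=1$, without the first condition in~\eqref{Eq:sizes}.
\end{theorem}

\begin{remark}\label{Rem:range}
The condition on $N$ is that of~\cite[Theorem~5.1]{LDCF}. Counting $\kappa$ as a further decision variable only makes it more demanding. The batch size in~\cite{LDCF} is $\hat N\ge\mathcal Q/(\beta_1\mu^2)$, which implies ours whenever $\beta_1\le4/\pi^2$. In that range we obtain their theorem with $1-\beta_2$ in place of $1-\beta_1-\beta_2$. For $4/\pi^2<\beta_1\le1$, our threshold for $\hat N$ is larger than theirs by the factor $\pi^2\beta_1/4<2.5$, and we make no claim for the smaller batches. The deterministic statement corresponds to~\cite[Theorem~8.4]{LDCF} and has no such restriction.
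\end{remark}

\begin{remark}\label{Rem:conv}
The reasons for our four conventions are as follows.

(i) \emph{Regions.} In~\cite{LDCF}, $g_3$ and $g_4$ are multiplied by the indicators of $X_0$ and $X_c$. Read literally, this forces $\eta^*\ge0$ when the two sets are disjoint, so the theorem would be vacuous. We impose each constraint only on its region.

(ii) \emph{Mass of balls.} The sampling law cannot be arbitrary, since a law that never visits $X_0$ leaves $g_3$ untested. The proof in~\cite{LDCF} uses the lower bound $s^{n+p}$ implicitly, through~\cite[Proposition~3.8]{MSL}. Assumption~\ref{As:Mass} states it for each region.

(iii) \emph{Independent batches.} The notation of~\cite{LDCF} does not index the noise by the sampled point. We draw it anew at each point, as in~\cite[Algorithm~1]{SLSZ}. With one batch shared by all points the statement is false (see Section~\ref{Sec:Example}).

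(iv) \emph{Ties.} The statement in~\cite{LDCF} refers to ``the solution'' of the program. We select it by a strictly convex criterion, as in~\cite[Section~3.3]{MSL}. This has no effect when the optimizer is unique.
\end{remark}

\section{Compositionality Results for Multi-Agent AVs}\label{Sec:Com}

We restore the agent index. Below, $\B_i$ and $\gamma_i,\lambda_i,\alpha_i,\rho_i,\psi_i,\kappa_i$ are those of the solution computed for agent $i$. Condition~\eqref{Eq:gain} is the small-gain condition of~\cite[Theorem~6.1]{LDCF}, written in coordinates.

\begin{theorem}\label{Thm:com}
Let each agent satisfy the hypotheses of Theorem~\ref{Thm:main}, with parameters $\eps_{1_i}$ and $\beta_{2_i}$. With probability at least $1-\sum_i\beta_{2_i}$, the following implication holds. If $\eta_i^*+\eps_{1_i}\le0$ and $\alpha_i>0$ for all $i$, and
\begin{equation}\label{Eq:gain}
\sum_i\lambda_i>\sum_i\gamma_i,\qquad
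\hat\kappa_j:=\kappa_j+\sum_{i\ne j}\frac{\rho_i}{\alpha_j}<1\quad\text{for all }j,
\end{equation}
then $\B(x)=\sum_i\B_i(x_i)$ is a BC with $\gamma=\sum_i\gamma_i$, $\lambda=\sum_i\lambda_i$, $\psi=\sum_i\psi_i$ and any $\kappa\in[\max_j\hat\kappa_j,1)$.
\end{theorem}

\section{Discussion}

Under the stated assumptions, the data-driven guarantee reduces to an upper bound and a lower bound on one quantity, the probability that a fresh scenario rejects the computed certificate. The upper bound comes from symmetry. The lower bound comes from Lipschitz continuity: the offset $\mu$ enlarges the ball in which a violation is visible, and on average this makes up for the noise. The empirical means therefore need not be accurate at all sampled points, and the batch size does not depend on the confidence. Whether the smaller batches allowed by $\beta_1>4/\pi^2$ still give confidence $1-\beta_1-\beta_2$ is not settled here.

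\section{Appendix}

\subsection{Proofs of Statements}

\begin{proof}[Proof of Lemma~\ref{Lem:tail}]
We may assume $N\ge c$ and $\eps>0$, since otherwise $T(\eps)=1$.

\emph{Perturbation.} Extend the scenarios to an infinite i.i.d.\ sequence, and independently draw i.i.d.\ variables $u_l$, uniform on $[0,1]$. For $\delta>0$ and $K\ge N$, put
\[
F_l(\theta)=\phi(\omega_l,\theta)+\delta^2u_l,\qquad
\theta_K=\operatorname*{arg\,min}_{\theta\in\C}\Big(\delta\|\theta\|^2+\max_{l\le K}F_l(\theta)\Big).
\]
The minimizer exists and is unique by strong convexity. Call $F_1(\theta_K),\dots,F_K(\theta_K)$ the \emph{scores} at size $K$. We use the following observation.
\begin{itemize}
\item[$(*)$] Adding or deleting functions $F_l$ that lie strictly below the maximum at the minimizer does not move the minimizer.
\end{itemize}
Indeed, the objective is unchanged near that point, and a local minimum of a convex function is global.

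For $K>c$, the $c$-th and $(c+1)$-th largest scores almost surely differ. Otherwise one of two null events occurs.
\begin{itemize}
\item Some $c+1$ scores equal the maximum $\eta$. The corresponding $u_l$ then satisfy equations $\delta^2u_l=\eta-A_l(\theta)$, where $A_l$ is an affine piece of $\phi(\omega_l,\cdot)$ and $(\theta,\eta)\in\R^c$. Given the $\omega_l$, this confines a uniform point of $[0,1]^{c+1}$ to finitely many affine subspaces of dimension at most $c$.
\item Two scores, with indices $l\ne j$, agree below the maximum. By $(*)$, $\theta_K$ equals the minimizer $\theta'$ computed without $F_l$. Hence $\delta^2u_l=F_j(\theta')-\phi(\omega_l,\theta')$, and the right side is independent of $u_l$.
\end{itemize}
So the indices of the $c$ largest scores form a well-defined set $I_K$. By symmetry, $I_K$ is uniform among the $c$-element subsets of $\{1,\dots,K\}$.

\emph{Counting.} Let $\tau$ be the $c$-th largest score at size $N$, and let
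\[
R_\delta=\PP\{F_{N+1}(\theta_N)\ge\tau\mid(\omega_l,u_l)_{l\le N}\}.
\]
For $K>N$, we have $I_K\subseteq\{1,\dots,N\}$ if and only if $F_l(\theta_N)<\tau$ for all $N<l\le K$, because by $(*)$ either condition gives $\theta_K=\theta_N$. Therefore
\[
\EE(1-R_\delta)^{K-N}=\binom Nc\Big/\binom Kc\qquad\text{for all }K>N.
\]
These moments determine the law of $R_\delta$, and they do not depend on $\phi$. We may thus compute the law with $\phi\equiv0$. In that case $R_\delta>t$ means that fewer than $c$ of $u_1,\dots,u_N$ lie in $[1-t,1]$. Hence, for every $\phi$,
\begin{equation}\label{Eq:law}
\PP\{R_\delta>t\}=T(t),\qquad 0\le t\le1.
\end{equation}

\emph{Limit.} Let $\delta\to0$ along a sequence. Whenever $\theta^*$ exists, comparing $\theta_N$ with $\theta^*$ gives
\[
\delta\|\theta_N\|^2+\eta^*\le\delta\|\theta_N\|^2+\max_{l\le N}F_l(\theta_N)\le\delta\|\theta^*\|^2+\eta^*+\delta^2.
\]
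So $\|\theta_N\|^2\le\|\theta^*\|^2+\delta$ and $\tau\le\max_{l\le N}F_l(\theta_N)\to\eta^*$. Every limit point of $\theta_N$ is thus a minimizer of the unperturbed problem with norm at most $\|\theta^*\|$, and so $\theta_N\to\theta^*$.\footnote{Conversely, any limit of $\theta_N$ is a minimizer, by comparison with an arbitrary $\theta\in\C$. Since $\theta_N$ is continuous in the coefficients of the $F_l$, both $\theta^*$ and the event that it exists are measurable.} Consequently, each $\omega$ with $\phi(\omega,\theta^*)>\eta^*$ satisfies $\phi(\omega,\theta_N)\ge\tau$ for all small $\delta$. Fatou's lemma gives $V\le\liminf R_\delta$, which also holds when there is no minimizer. By Fatou's lemma again and~\eqref{Eq:law}, for $0\le t<\eps$,
\[
\PP\{V\ge\eps\}\le\liminf_{\delta\to0}\PP\{R_\delta>t\}=T(t).
\]
Letting $t\uparrow\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:reject}]
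Choose $j$ and $z_0\in D_j$ with $g_j(z_0,\Theta)>0$, and put $S=\Lip_k\|z-z_0\|$. By Assumption~\ref{As:Lip}, $g_j(z,\Theta)>-S$ on $D_j$. If $j\le4$, then $\phi_k>-\eps_1$ whenever $z\in D_j$ and $S\le\eps_1$. This event has probability at least $\eps_{2_k}$ by Assumption~\ref{As:Mass}.

Let $j=5$, and write $\bar g_5=g_5+\mu+\xi$. Given $z$, the error $\xi$ has mean zero and variance at most $\mathcal Q/\hat N\le\sigma^2$, where $\sigma=2\mu/\pi$. Let $Y\ge0$ be independent of $\omega$, with the right side of~\eqref{Eq:Cantelli} as its distribution function. Then $\PP\{\xi\ge-t\mid z\}\ge\PP\{Y\le t\}$ for all real $t$, and
\[
\EE Y=\int_0^\infty\frac{\sigma^2}{t^2+\sigma^2}\,dt=\frac{\pi\sigma}2=\mu.
\]
Using this comparison, then Assumption~\ref{As:Mass} conditionally on $Y$, and then Jensen's inequality, we obtain
\begin{align*}
\PP\{\phi_k>-\eps_1\}&\ge\PP\{\xi\ge-(\eps_1+\mu-S)\}
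\ge\PP\{S\le\eps_1+\mu-Y\}\\
&\ge a\,\EE\Big[\Big(\frac{\eps_1+\mu-Y}{\Lip_k}\Big)_+^{n+p}\Big]
\ge a\Big(\frac{\eps_1}{\Lip_k}\Big)^{n+p}=\eps_{2_k}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Let $V_k$ be the quantity $V$ of Lemma~\ref{Lem:tail} for $\phi=\phi_k$. Suppose that a solution with $\Theta^*=(\theta^*,\kappa_k)$ has $\eta^*\le-\eps_1$ and $\Theta^*\not\models\mathrm{ROP}$. A fresh scenario is independent of the data, so Lemma~\ref{Lem:reject} applies to $\Theta^*$ and gives $V_k\ge\eps_{2_k}$. By Lemma~\ref{Lem:tail}, the probability that this happens for some $k$ is at most $\sum_kT(\eps_{2_k})\le\beta_2$.

For a deterministic agent with $\mu=0$ we have $\bar g_5=g_5$. The first paragraph of the proof of Lemma~\ref{Lem:reject} then covers $j=5$ as well, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:com}]
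By a union bound, the implication in Theorem~\ref{Thm:main} holds for all agents with probability at least $1-\sum_i\beta_{2_i}$. On that event, if all the tests pass, every $\B_i$ is an SBC. The bounds on the initial and collision sets follow by summation. Since $\|w_i\|^2=\sum_{j\ne i}\|x_j\|^2\le\sum_{j\ne i}\B_j(x_j)/\alpha_j$,
\[
\EE\,\B(f(x,\varsigma))\le\sum_i\big(\kappa_i\B_i(x_i)+\rho_i\|w_i\|^2+\psi_i\big)\le\sum_j\hat\kappa_j\B_j(x_j)+\psi\le\kappa\B(x)+\psi.\qedhere
\]
\end{proof}

\subsection{A Counterexample for Shared Noise}\label{Sec:Example}

This example supports Remark~\ref{Rem:conv}(iii) and is not used in the proofs. Take $X=[0,1]$, $X_0=[0,\frac13]$ and $X_c=[\frac23,1]$, with no interaction and uniform sampling. For $r\ge23$, let $\varsigma$ be uniform on $\{1,\dots,r\}$ and let $f(x,\varsigma)=\varsigma/r$. Use the basis $\bar p_j(x)=10-3(1-|rx-j|)_+$, with $q$ in the probability simplex. Then $7\le\B\le10$ and $\B(q,j/r)=10-3q_j$. Fix
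\[
\gamma=11,\quad\lambda=6,\quad\alpha=\rho=0,\quad\psi=9,\quad\kappa=0.01,\quad\mu=\eps_1=1.
\]
Assumptions~\ref{As:Lip}--\ref{As:Mass} hold with $\Lip_1=3r$, $\mathcal Q=9/r$ and $a=1$. Thus $\hat N=1$ is allowed with $\beta_1=9/r$.

No $q$ gives an SBC with these constants, because $g_5\ge0.9-3/r>0$. However, if all sampled points share one noise value $j$, the choice $q_j=1$ makes every constraint function of $\mathrm{SOP}_\varsigma$ at most $-1$. The test then accepts a false certificate with probability one, for every $N$.

\end{document}
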